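# Unique Implementation in Markov Persuasion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov persuasion process with endogenous beliefs, the receivers' prior is the steady state that their own actions produce. A persuasive mechanism can therefore have other equilibria, in which disobedience justifies itself. We ask what the sender can guarantee across all equilibria. We first show that no fixed amount of recall is enough: for every $k$, there is a four-state instance with optimal payoff near one in which every mechanism with $k$ periods of recall has an equilibrium with payoff near zero. Our main result is that, in every regular instance, some finite recall makes the sender's optimum the *only* equilibrium outcome, with no loss in payoff. The mechanism is direct, it never consults its past signals, and obeying it is optimal whatever strategy the other receivers use. More generally, we characterize the outcomes that can be implemented uniquely. If the sender has private memory, one bit suffices and the mechanism is computable in polynomial time. Without memory, deciding whether the optimum can be guaranteed is coNP-hard. Finally, for kernels with full support, we obtain an approximate guarantee when receivers observe the history with any lag.

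## 1 Introduction

A platform that advises its users often shapes the conditions it reports on. Drivers who follow a suggestion to serve a neighborhood shorten the waits there. This attracts riders and makes the suggestion a good one. If drivers ignore the suggestion, riders stay away, and the drivers were right to ignore it.

Iyer, Xu and Zu [2023] model such feedback by a Markov persuasion process with endogenous beliefs. In their no-history information model, each receiver's prior is the invariant distribution of the process. They show that the sender's optimal payoff $\mathsf{OPT}(\Phi_{\mathsf{no}})$ is the value of a linear program and is attained by a history-independent mechanism. Their notion of persuasiveness requires obedience to be optimal *when all other receivers obey*. This leaves room for other behavior.

**Example 1.** There are two states and two actions, both labeled $0$ and $1$. Receivers want to match the state, and the sender wants action $1$. The next state equals the current action with probability $0.8$. Always recommending $1$ is strictly persuasive and gives the sender payoff $1$. But if everyone plays $0$, the state is $0$ with probability $0.8$, so playing $0$ is strictly optimal. The sender then gets nothing.

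In static persuasion, the sender can typically remove unwanted responses by making obedience slightly strict. The example shows that strictness is not enough here. We therefore ask which outcomes the sender can make the unique equilibrium outcome, and what she must remember to do so. We obtain four sets of results.

1. **Limits of bounded recall.** No fixed length of recall guarantees a positive fraction of the optimum, even with four states, two actions and arbitrarily many signals (Theorem 1). Deciding whether a history-independent mechanism guarantees the optimum is coNP-hard (Proposition 1).

2. **Exact unique implementation.** An outcome can be implemented uniquely if and only if it is feasible for the linear program and each action it uses is strictly optimal at some belief (Theorem 2). The mechanism lies in the class studied by Iyer, Xu and Zu. Its $\epsilon$-equilibria are all within $O(\epsilon)$ of the target.

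3. **One bit of memory.** A sender with private memory needs only one bit, and can compute her mechanism efficiently (Theorem 3).

4. **Partial-history information models.** For kernels with full support, the optimal payoff under any observation lag can be guaranteed up to an arbitrarily small loss (Theorem 4).

Thus the history, which has no value to a sender who selects the equilibrium, can account for almost her entire payoff when she does not.

## 2 Literature Survey

**Markov persuasion.** Our model is that of Iyer, Xu and Zu [2023]. Steady-state priors also appear in the queueing model of Lingenbrink and Iyer [2019]. In Gan et al. [2022] and Wu et al. [2022], a myopic receiver's prior is exogenous, so the feedback in Example 1 is absent. Building on Zu, Iyer and Xu [2021], Iyer, Xu and Zu construct mechanisms that stay persuasive for priors near the obedient steady state. We borrow their use of beliefs at which an action is strictly optimal. Their local robustness does not give uniqueness, as the mechanism of Example 1 already has it.

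**Adversarial equilibrium selection.** Mathevet, Perego and Taneva [2020] and Morris, Oyama and Takahashi [2024] study static information design when the worst equilibrium is played. This generally costs the designer something.

The closest work is Koh, Sanguanmoo and Uzui [2024]. They remove this cost in dynamic binary-action supermodular games by releasing information after deviations, and we share that idea. Their state is fixed, and their agents observe past play and anticipate future disclosures. Our receivers are myopic and see no history, so a promise of future information cannot move them. We also allow controlled states, any finite action set, and payoffs without complementarities.

**Pooling across periods.** Kremer, Mansour and Perry [2014] support a recommendation by pooling histories that the receiver cannot tell apart. Jain and Perchet [2024] study a sender whose forecasts must be calibrated over time. We use pooling and calibration to offset the effect of disobedience on beliefs. Our calibration step adapts the return-time identity of Kac [1947].

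## 3 Model

At each time $t\in\mathbb Z$, the sender observes a state $\omega_t\in\Omega$ and sends a signal $s_t$ to a new receiver, who takes an action $a_t\in A$. Both sets are finite, with $n=|\Omega|$ and $|A|\ge2$. Write $x_t=(\omega_t,a_t)\in\mathcal X=\Omega\times A$. Given the entire past, the next state has law $p(\cdot|x_t)$.

The receiver earns $u(x_t)\in[0,1]$ and the sender earns $v(x_t)\in[0,1]$. Let $\partial u(\omega,a,a')=u(\omega,a)-u(\omega,a')$. All norms are $\ell_1$ norms.

A *policy* $f:\Omega\to\Delta(A)$ induces a transition matrix $P_f$ on $\Omega$. We keep the standing assumption of Iyer, Xu and Zu.

**Assumption 1 (Unichain).** Every $P_f$ is irreducible and aperiodic.

We write $\pi_f$ for the invariant distribution of $P_f$.

### 3.1 Signaling Mechanisms

A *mechanism* has a finite signal set $S$ and a finite private memory. It chooses $s_t$ from its memory and $\omega_t$. It then updates its memory after seeing $a_t$. Both steps may be randomized.

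A mechanism has *recall $k$* if its memory is the slice $(x_{t-k},\dots,x_{t-1})$. Recall $0$ means history-independence. A mechanism is *direct* if $S=A$. The class $\Sigma$ of Iyer, Xu and Zu consists of the direct mechanisms with finite recall. Such a mechanism does not remember what it recommended.

### 3.2 Equilibria and the Sender's Guarantee

Until Section 5.3 we work in the no-history model $\Phi_{\mathsf{no}}$. A receiver sees only the signal, so the receivers' *strategy* is a map $\rho:S\to\Delta(A)$. A mechanism and a strategy define a finite Markov chain. We call any stationary law of this chain a *steady state*, and we call the law of $x_t$ its *outcome*.

A strategy and one of its steady states form an *$\epsilon$-equilibrium* if, for every signal $s$ of positive probability, every action played after $s$ maximizes $\mathbf E[u(\omega_t,\cdot)\mid s_t=s]$ up to $\epsilon$. An *equilibrium* is a $0$-equilibrium. Equilibria always exist (see Appendix B).

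The *guarantee* of a mechanism is the sender's lowest equilibrium payoff. A mechanism *uniquely implements* $z\in\Delta(\mathcal X)$ if every equilibrium has outcome $z$.

Let $Z$ be the set of $z\in\Delta(\mathcal X)$ such that
$$\sum_x z(x)p(\omega|x)=\sum_a z(\omega,a)\ \text{ for all }\omega,\qquad \sum_\omega z(\omega,a)\,\partial u(\omega,a,a')\ge0\ \text{ for all }a,a'.$$
Iyer, Xu and Zu [2023, Proposition 1] show that $\mathsf{OPT}(\Phi_{\mathsf{no}})=\max_{z\in Z}\sum_x z(x)v(x)$.

An action is *essential* if it is the unique optimal action at some belief. Two actions are *equivalent* if they give the receiver the same payoff in every state. We call an instance *regular* if all its actions are essential. This amounts to the regularity assumption of Iyer, Xu and Zu together with the absence of equivalent actions.

## 4 Benchmarking Mechanisms with Bounded Recall

One might hope to remove bad equilibria by using richer signals or a short window of history. Our first result rules this out. The proofs for this section are in Appendix A.

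**Theorem 1.** *For every $k\ge0$ and $\epsilon\in(0,1/4]$, there is a regular instance with four states and two actions in which $\mathsf{OPT}(\Phi_{\mathsf{no}})\ge1-\epsilon$, but every mechanism with recall $k$ has guarantee at most $\epsilon$.*

To escape a pessimistic steady state, the sender needs signals whose likelihood ratios are tuned to the prior there. A single experiment cannot be tuned to many scales of pessimism at once. The instance separates the important decisions by long idle spells, so the window of history does not tell the sender which scale she faces.

It is also hard to recognize when history can be dispensed with.

**Proposition 1.** *It is coNP-hard to decide whether some history-independent mechanism has guarantee $\mathsf{OPT}(\Phi_{\mathsf{no}})$, even for regular instances.*

## 5 Unique Implementation via Repair

Our mechanisms for $\Phi_{\mathsf{no}}$ have two modes. The *normal* mode produces the target outcome. Disobedience starts a long *repair* mode, in which the same recommendations are made at beliefs where they are strictly optimal.

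One act of disobedience disturbs the chain for a bounded expected time, so it does bounded damage to the obedience constraints. A sufficiently long repair outweighs this damage. Receivers cannot see the mode, so any positive rate of disobedience makes obedience strictly optimal. Hence there is no disobedience in equilibrium, and repair costs nothing. The proofs for this section are in Appendix B.

### 5.1 Mechanisms with Finite Recall

For a direct mechanism in a steady state, the gain from obeying $a$ instead of playing $a'$ is
$$G(a,a')=\mathbf E\big[\mathbf 1\{s_t=a\}\,\partial u(\omega_t,a,a')\big].$$

**Theorem 2.** *Let $z\in\Delta(\mathcal X)$, and let $B$ be the set of actions with positive probability under $z$. The following are equivalent.*

1. *Some mechanism uniquely implements $z$.*
2. *$z\in Z$ and every action in $B$ is essential.*
3. *Some mechanism in $\Sigma$ uniquely implements $z$.*

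*Moreover, the mechanism in (3) and a constant $c>0$ can be chosen as follows. Under every strategy and every steady state, with outcome $z'$, we have $G\ge0$ and*
$$G(a,a')\ge c\,\|z'-z\|\qquad\text{for all }a\in B,\ a'\ne a.$$
*In addition, for every $\epsilon\ge 0$, every $\epsilon$-equilibrium satisfies $\|z'-z\|\le\epsilon/c$.*

**Corollary 1.** *If no two actions are equivalent, the best guarantee is attained in $\Sigma$. It equals the maximum of $\sum_x z(x)v(x)$ over those $z\in Z$ that use only essential actions. In a regular instance, it equals $\mathsf{OPT}(\Phi_{\mathsf{no}})$.*

The guarantee is exact even when the optimum leaves receivers indifferent. In the static prosecutor example of Kamenica and Gentzkow [2011], by contrast, adverse tie-breaking allows the optimum only to be approached.

The proof must overcome two difficulties. First, a mechanism in $\Sigma$ forgets its recommendations, so it need not notice when a randomized recommendation is disobeyed. The following lemma builds checks into the normal mode without changing its outcome. Given a rule $\nu:\mathcal X^m\times\Omega\to\Delta(B)$, call period $t$ a *violation* if $\nu(a_t|x_{t-m},\dots,x_{t-1},\omega_t)=0$.

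**Lemma 1.** *For every $z\in Z$, there are integers $m,L$, a rule $\nu$ and a constant $c_0>0$ with the following properties.*

*(a) If $\nu$ is used and obeyed, the chain of slices in $\mathcal X^m$ has a unique invariant distribution, and the outcome is $z$.*

*(b) Suppose $\nu$ is used and the receivers play $\rho$. Let $r=\max_{a\in B}(1-\rho(a|a))$. From any slice, a violation occurs within $L$ periods with probability at least $c_0r$.*

Second, the repair mode must induce prescribed posteriors, although the prior depends on the receivers' unknown strategy. We weight each recommendation by the time since the current state was last visited. By Kac's identity, this weight cancels the state's frequency, whatever that frequency is.

### 5.2 Mechanisms with One Bit of Memory

The recall in Theorem 2 can be very long, and by Theorem 1 it cannot be bounded in terms of $|\Omega|$ and $|A|$. Private memory is far more economical.

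**Theorem 3.** *Suppose no two actions are equivalent. Every $z$ satisfying condition (2) of Theorem 2 is uniquely implemented by a direct mechanism with two memory states. If the instance and $z$ are rational, the mechanism is computable in polynomial time.*

The bit is set when a recommendation is disobeyed, and is then cleared with a small probability in each period. While the bit is clear, the sender uses the history-independent mechanism associated with $z$. Applying the theorem to an optimal solution of the program in Corollary 1 gives the best guarantee in polynomial time.

### 5.3 Partial-history Information Models

In the model $\Phi_\ell$, receiver $t$ also observes $x_{<t-\ell}=(x_i)_{i<t-\ell}$. For $\ell=\infty$, no history is observed. The value $\mathsf{OPT}(\Phi_\ell)$ is the supremum of the sender's payoff over mechanisms in $\Sigma$ and obedient steady states that satisfy
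$$\mathbf E\big[\mathbf 1\{s_t=a\}\,\partial u(\omega_t,a,a')\mid x_{<t-\ell}\big]\ge0\qquad\text{for all }a,a'.\tag{1}$$

Here we allow each receiver a separate strategy $\rho_t(\cdot|s_t,x_{<t-\ell})$. An equilibrium is any process on $\mathbb Z$, stationary or not, that follows the mechanism, the kernel and these strategies, and in which each action is almost surely optimal given the receiver's information.

**Theorem 4.** *Suppose the instance is regular and all transition probabilities are positive. For every $\ell\in\{0,1,\dots,\infty\}$ and $\epsilon>0$, there is a mechanism that has an equilibrium, and under which every equilibrium satisfies $\mathbf E[v(x_t)]\ge\mathsf{OPT}(\Phi_\ell)-\epsilon$ for all $t$.*

The sender runs a persuasive mechanism in long episodes and stamps each recommendation with the age of the episode. Obedience then spreads from one age to the next, as in the contagion argument of Rubinstein [1989].

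## 6 Conclusion

Endogenous beliefs create equilibria that strict obedience does not remove. In regular instances of the no-history model, memory removes them at no cost, and a single private bit is enough.

Our exact results concern steady states in which the receivers share a strategy. Theorem 4 drops these restrictions, but it is approximate and assumes full support. We have also not optimized the recall in Theorem 2, and its best dependence on the hitting times of the process remains open.

## References

- J. Gan, R. Majumdar, G. Radanovic and A. Singla. Bayesian persuasion in sequential decision-making. *AAAI*, 2022.
- I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior*, 1989.
- K. Iyer, H. Xu and Y. Zu. Markov persuasion processes with endogenous agent beliefs. arXiv:2307.03181, 2023.
- A. Jain and V. Perchet. Calibrated forecasting and persuasion. arXiv:2406.15680, 2024.
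- M. Kac. On the notion of recurrence in discrete stochastic processes. *Bulletin of the AMS*, 1947.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- A. Koh, S. Sanguanmoo and K. Uzui. Informational puts. arXiv:2411.09191, 2024.
- I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.
- D. Lingenbrink and K. Iyer. Optimal signaling mechanisms in unobservable queues. *Operations Research*, 2019.
- L. Mathevet, J. Perego and I. Taneva. On information design in games. *Journal of Political Economy*, 2020.
- S. Morris, D. Oyama and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 2024.
- T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.
- A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 1989.
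- J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. Jordan and H. Xu. Sequential information design: Markov persuasion process and its efficient reinforcement learning. *EC*, 2022.
- Y. Zu, K. Iyer and H. Xu. Learning to persuade on the fly: Robustness against ignorance. *EC*, 2021.

## A Proofs from Section 4

### Proof of Theorem 1

Let $J=\lceil16/\epsilon\rceil$, $\zeta=\epsilon^22^{-J}/10$ and $\gamma=\zeta/(2k+2)$. A state consists of a bit $\theta$ and a phase, *idle* or *busy*.

- After an idle period, $\theta$ is unchanged and the phase becomes busy with probability $\gamma$.
- After a busy period, the phase is idle. The new bit is $1$ with probability $1-\epsilon$ if the action was $1$, and with probability $\zeta$ if it was $0$.

The receiver earns $1$ for action $1$ in state $(1,\text{busy})$ and for action $0$ in the other three states, and earns $0$ otherwise. The sender earns $\theta$. The instance is regular and satisfies Assumption 1. Recommending $1$ exactly in the busy periods is persuasive and yields $1-\epsilon$.

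Fix a mechanism with recall $k$, a strategy and a steady state. Let $b=\mathbf P(\text{busy})$, and let $\mathbf Q$ denote probability conditional on period $t$ being busy. The bit has the same law in both phases, so the sender's payoff is $\mu=\mathbf Q(\theta_t=1)$. Flow balance at $(1,\text{idle})$ gives
$$\mu\le\zeta+(1-\epsilon)\,\mathbf Q(a_t=1).\tag{2}$$

**A payoff level that cannot occur.** Call the strategy *cautious* if it never plays $1$ after a signal at which $0$ is strictly better. Suppose it is cautious and $\mu\le1/4$. Summing over signals gives $\mathbf P(\text{idle},\,a_t=1)\le b$.

Call a busy period *clean* if the preceding $k$ periods were idle with action $0$. Given any past, a period is busy with probability at most $\gamma$. A union bound therefore gives $\mathbf Q(\text{not clean})\le2k\gamma\le\zeta$.

In a clean period, the slice is determined by $\theta_t$. The signal thus has a law $\sigma_{\theta_t}$ that depends only on the mechanism. Let $q_0=\mathbf Q(\text{clean},\,\theta_t=0)\ge1/2$ and $U(s)=\mathbf Q(\text{not clean},\,s_t=s)$. If $\rho(1|s)>0$, caution implies
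$$q_0\sigma_0(s)\le\mu\sigma_1(s)+U(s).$$
Hence either $\sigma_0(s)\le4\mu\sigma_1(s)$ or $q_0\sigma_0(s)\le2U(s)$. Define
$$F(\mu)=\sum_{s:\ \sigma_0(s)\le4\mu\sigma_1(s)}\sigma_0(s).$$
We obtain $\mathbf Q(a_t=1)\le\mu+3\zeta+F(\mu)$. By (2),
$$\epsilon\mu\le4\zeta+F(\mu).\tag{3}$$

Let $\mu_j=\epsilon2^{-j}$ for $j=1,\dots,J$. The terms that a signal $s$ contributes to $\sum_jF(\mu_j)/\mu_j$ form a geometric sequence of ratio $2$, and each is at most $4\sigma_1(s)$. The whole sum is therefore at most $8$. So some $\mu^*\in\{\mu_1,\dots,\mu_J\}$ has $F(\mu^*)\le\epsilon\mu^*/2$. Since $4\zeta\le0.4\,\epsilon\mu^*$, inequality (3) fails at $\mu^*$. Thus no steady state with a cautious strategy has payoff $\mu^*$.

**An equilibrium below that level.** Consider pairs $(\rho,\pi)$, where $\pi\in\Delta(\mathcal X^k\times\Omega)$. Map such a pair to all $(\rho',\pi')$ in which $\pi'$ is invariant under $\rho$ and

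- $\rho'$ is a best response to the prior $\pi$, if $\pi(\theta=1)<\mu^*$;
- $\rho'$ is cautious for the prior $\pi$, if $\pi(\theta=1)=\mu^*$;
- $\rho'$ always plays $0$, if $\pi(\theta=1)>\mu^*$.

The values are nonempty and convex. The graph is closed, because the strategies in the first and third cases are also cautious. Kakutani's theorem gives a fixed point.

We have just excluded the second case. The third case is impossible, since (2) would give $\mu\le\zeta<\mu^*$. The fixed point is therefore an equilibrium with payoff below $\mu^*\le\epsilon$. ∎

### Proof of Proposition 1

We reduce from Clique, as Gilboa and Zemel [1989] do for uniqueness of Nash equilibrium. Let $E$ be the adjacency matrix of a graph on $\{1,\dots,N\}$ with clique number $j^*$, and let $j\ge2$ be the target size. Motzkin and Straus [1965] show that the maximum of $\alpha^\top E\alpha$ over probability vectors is $1-1/j^*$. Set
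$$W=E+j^{-2}I-\xi\,\mathbf 1\mathbf 1^\top,\qquad\text{where}\quad1-\tfrac1{j-1}+j^{-2}<\xi<1-\tfrac1j.$$
The maximum of $\alpha^\top W\alpha$ over probability vectors is then nonnegative if and only if $j^*\ge j$.

The determinant of $W$ is affine in $\xi$. It is nonzero at $\xi=0$, because the rational eigenvalues of $E$ are integers. By trying two rational values of $\xi$, we can therefore make $W$ invertible.

Let $\Omega=A=\{0,\dots,N\}$. The next state equals the current action with probability $1/2$ and is uniform otherwise. For a belief $\mu$, let $\alpha(\mu)_i=2\mu(i)-1/(N+1)$ for $i=1,\dots,N$. When $\mu$ is a steady-state prior, $\alpha(\mu)_i$ is the probability of action $i$.

Choose $u$ so that, before rescaling to $[0,1]$, action $0$ has expected payoff $0$ and action $i$ has expected payoff $(W\alpha(\mu))_i$. Let $v=\mathbf 1\{a=0\}$. The belief $\mu_0$ with $\alpha(\mu_0)=0$ has full support, and $W\alpha(\mu)$ covers a neighborhood of $0$ as $\mu$ varies near $\mu_0$. So the instance is regular. Always recommending $0$ shows that $\mathsf{OPT}(\Phi_{\mathsf{no}})=1$.

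In an equilibrium with payoff $1$, every posterior $\mu$ satisfies $W\alpha(\mu)\le0$, and the posteriors average to $\mu_0$. Hence they all equal $\mu_0$. A history-independent mechanism with guarantee $1$ must therefore be uninformative.

Under an uninformative mechanism, an equilibrium with payoff below $1$ gives a nonzero $\alpha\ge0$ with $\alpha^\top W\alpha\ge0$. This implies $j^*\ge j$.

Conversely, suppose $j^*\ge j$, and let $\alpha$ maximize $\alpha^\top W\alpha$ over probability vectors. The maximum is nonnegative, and the first-order conditions give $(W\alpha)_i\le\alpha^\top W\alpha$, with equality on the support of $\alpha$. Playing $\alpha$ is thus an equilibrium with payoff $0$.

Hence guarantee $1$ is attainable exactly when $j^*<j$. ∎

## B Proofs from Section 5

Let $p_0$ be the smallest positive transition probability, and let $H=n/p_0^n$. For each essential action $a$, fix a belief $\eta_a$ at which it is uniquely optimal. Fix $g\in(0,1]$ such that
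$$\sum_\omega\eta_a(\omega)\,\partial u(\omega,a,a')\ge g\qquad\text{for all essential }a\text{ and all }a'\ne a.\tag{4}$$
For $z\in Z$, let $\sigma_z(a|\omega)$ be the conditional law of the action under $z$. By flow balance, the state marginal of $z$ is $\pi_{\sigma_z}$, which is positive.

**Lemma 2.**

*(a) For each state $\omega^*$, there is a map $\mathrm{next}:\mathcal X\to\Omega$ with $p(\mathrm{next}(x)|x)>0$ such that any path with $\omega_{t+1}=\mathrm{next}(x_t)$ visits $\omega^*$ in every $n$ consecutive periods.*

*(b) Given any past and any behavior, $\omega^*$ occurs in the next $n$ periods with probability at least $p_0^n$. Hence its expected hitting time is at most $H$, and its probability in any steady state is at least $1/H$.*

*(c) For every policy $f$ and every vector $q\ge0$ on $\Omega$ with total mass $w$, we have $\|q-w\pi_f\|\le2H\|q-qP_f\|$.*

*Proof.* Start with $U=\{\omega^*\}$. While $U\ne\Omega$, some state outside $U$ enters $U$ with positive probability under every action. Otherwise some policy would never reach $U$ from outside, contradicting Assumption 1. Add that state to $U$, and let $\mathrm{next}$ send each of its pairs to a state added earlier. At $\omega^*$, choose any possible successor. This proves (a), and (b) follows.

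For (c), take $\psi:\Omega\to[-1,1]$. Let $\chi(\omega)$ be the expected sum of $\psi-\pi_f\psi$ along the chain started at $\omega$, before it hits $\omega^*$. Then $|\chi|\le2H$.

The identity $(I-P_f)\chi=\psi-\pi_f\psi$ holds off $\omega^*$ by conditioning on the first step. It also holds at $\omega^*$, because both sides have mean zero under $\pi_f$. Thus $(q-w\pi_f)\psi=(q-qP_f)\chi$. Maximizing over $\psi$ proves (c). ∎

### Proof of Lemma 1

Let $\mathcal T$ be the compact convex set of policies $\tau$ that have the same support as $\sigma_z$ and satisfy $\tau\ge\sigma_z/2$. Let $\tau_0$ be half the smallest positive entry of $\sigma_z$.

On the support of $z$, draw an edge from $x$ to $(\omega',a')$ whenever $p(\omega'|x)>0$. This graph is strongly connected by Assumption 1. Fix a closed walk through all its vertices, of length $\Lambda\ge n$, and choose
$$m\ge\max\{(|A|+1)\Lambda,\ H/\tau_0\}.$$

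For $\tau\in\mathcal T$, define a rule $\nu_\tau$ as follows. If some action $a$ with $z(\omega_t,a)>0$ was not taken in the last $m$ periods, recommend the first such action in a fixed order. We say that this action is *forced*. Otherwise, draw the recommendation from $\tau(\cdot|\omega_t)$. Under obedience, each action is forced at most once in any $m$ consecutive periods.

**Uniqueness of the invariant distribution.** Assume obedience and start from any slice. The following continuation has positive probability. Enter the closed walk at a pair containing the current state, and follow the walk. If a forced action departs from it, enter it again in the next period.

At most $|A|$ of the first $m$ periods are forced, so one of the first $|A|+1$ attempts completes a lap. From then on, every action in $B$ appears in the slice, nothing is forced, and the walk can be followed for any length of time. One fixed slice is therefore reachable from every slice. Hence the invariant distribution is unique, and so it is continuous in $\tau$.

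**Choice of $\tau$.** Let $\phi_\tau(a|\omega)$ be the steady-state probability that $a$ is forced, given that the state is $\omega$. It vanishes off the support of $z$. By Lemma 2(b), it is at most $H/m\le\tau_0$. Let $\bar\phi_\tau(\omega)=\sum_a\phi_\tau(a|\omega)\le1/2$. The map
$$\tau\longmapsto\frac{\sigma_z-\phi_\tau}{1-\bar\phi_\tau}$$
is continuous and sends $\mathcal T$ into itself. By Brouwer's theorem it has a fixed point $\tau$. Set $\nu=\nu_\tau$.

In the obedient steady state, the law of the action given the state is $\phi_\tau+(1-\bar\phi_\tau)\tau=\sigma_z$. Flow balance then makes the state marginal $\pi_{\sigma_z}$, so the outcome is $z$. This proves (a).

**Detection.** Let $a$ attain the maximum that defines $r$. Choose $\omega^*$ with $z(\omega^*,a)>0$, and take $\mathrm{next}$ from Lemma 2(a). Set $L=m+n|A|$ and $c_0=(p_0\tau_0)^L$.

*Stop* at the first period in which $\nu$ gives $a$ probability one or a violation occurs. Call period $t$ *good* if $\omega_t=\mathrm{next}(x_{t-1})$ and, in addition, either we stop at $t$ or $a_t\ne a$.

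Until we stop, each period is good with conditional probability at least $p_0\tau_0$. Indeed, the state is as required with probability at least $p_0$. If $\nu$ then gives $a$ probability zero or one, the period is surely good. Otherwise, $\nu$ gives probability at least $\tau_0$ both to $a$ and to some other action $b\in B$. In that case $a_t\ne a$ with probability at least
$$\tau_0\big(1-\rho(a|a)+\rho(b|b)\big)\ge\tau_0(r+1-r)=\tau_0.$$

There cannot be $L$ good periods without a stop. If there were, $a$ would be missing from the slice throughout the last $n|A|$ of them. Those periods contain at least $|A|$ visits to $\omega^*$. At each visit, an action other than $a$ would be forced and taken. These actions would be distinct because $m\ge n|A|$, but there are only $|A|-1$ actions other than $a$.

So we stop within $L$ periods with probability at least $c_0$. When we stop because $a$ is recommended surely, a violation follows with conditional probability $r$. In the remaining case, a violation has already occurred. This proves (b). ∎

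### Proof of Theorem 2

**Existence and necessity.** Let $A'\subseteq A$ contain an optimal action for every belief, and fix any mechanism. Consider pairs $(\rho,\pi)$, where $\rho$ takes values in $\Delta(A')$ and $\pi$ is a law of the memory and the state. Map such a pair to all $(\rho',\pi')$ in which $\rho'$ is an $A'$-valued best response to $\pi$ and $\pi'$ is invariant under $\rho$. Kakutani's theorem gives an equilibrium that uses only actions in $A'$.

If $a$ is not essential, we may take $A'=A\setminus\{a\}$. So a uniquely implemented outcome uses only essential actions. Also, every equilibrium outcome lies in $Z$. Flow balance follows from stationarity, and the inequalities follow by summing the best-response conditions with weights $\rho(a|s)$. Thus condition (1) implies condition (2).

Clearly condition (3) implies condition (1). It remains to construct the mechanism from condition (2).

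**Construction.** Take $m,L,\nu,c_0$ from Lemma 1. By Lemma 2(b), we can choose $M$ so that, given any past, any given state is absent from the next $M$ periods with probability at most $g/4$. Let $\beta=g/(16M|A|)$. Let $K\ge8M/g$ be an integer, to be enlarged below.

Period $t$ is in *repair*, an event denoted $R_t$, if one of the preceding $K$ periods was a violation. Otherwise it is *normal*. Let $T_t$ be the time since the previous visit to the state $\omega_t$, capped at $M$.

In a normal period, the sender draws her recommendation from $\nu$. In a repair period, she does one of three things:

- for each $a\in B$, with probability $\eta_a(\omega_t)T_t/(2M|A|)$, she makes a *calibrated* recommendation of $a$;
- with probability $\beta$, she draws from $\nu$;
- with the remaining probability, she recommends an action that is optimal for the receiver at $\omega_t$.

This is a direct mechanism with recall $K+m$.

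Fix any strategy and any steady state, and let $r$ be as in Lemma 1. Set
$$w=\mathbf P(R_0),\qquad\lambda=\mathbf P(R_0^c\cap R_1)=\mathbf P(R_0\cap R_1^c).$$
Each repair lasts at least $K$ periods. Also, starting from a normal period, $\nu$ is used up to and including the first violation, and that violation starts a repair. The first fact and Lemma 1(b) give, respectively,
$$K\lambda\le w,\qquad c_0\,r(1-w)\le L\lambda.\tag{5}$$

**Normal periods.** Let $h_t=(x_{t-m},\dots,x_{t-1})$. Let $Q$ be the transition matrix of the slices when $\nu$ is obeyed, and let $\pi$ be its invariant distribution. Define
$$q(h)=\mathbf P(R_0^c,\ h_0=h),\qquad q'(h)=\mathbf P(R_0^c,\ h_1=h).$$
By stationarity, $\|q-q'\|\le2\lambda$. Each normal recommendation is disobeyed with probability at most $r$, so $\|q'-qQ\|\le2r(1-w)$.

Since $\pi$ is unique, $I-Q$ is injective on row vectors with sum zero. Hence, for a constant $C_0$ that depends only on $Q$,
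$$\|q-(1-w)\pi\|\le C_0\|q-qQ\|\le2C_0\big(\lambda+r(1-w)\big).$$

Let $y(\omega,a)=\mathbf P(R_0^c,\ \omega_0=\omega,\ s_0=a)$. This vector is the image of $q$ under a stochastic matrix that sends $\pi$ to $z$. By (5), there is a constant $C$, independent of $K$, the strategy and the steady state, such that
$$\|y-(1-w)z\|+2r(1-w)\le C\lambda\le Cw/K.$$
We now fix $K\ge C/\beta$, so that
$$\|y-(1-w)z\|+2r(1-w)\le\beta w.\tag{6}$$

Since $z\in Z$, normal periods contribute at least $-\beta w$ to each $G(a,a')$. Moreover, the measure $\mathbf P(R_0^c,\ x_0=\cdot)$ is within $2r(1-w)$ of $y$, and repair periods have mass $w$. So (6) also gives
$$\|z'-z\|\le\beta w+2w\le3w.\tag{7}$$

**Repair periods.** Fix a state $\omega$, and let $D$ be the first time $i\ge0$ with $\omega_i=\omega$. We have
$$\mathbf 1\{\omega_0=\omega\}\,T_0=\sum_{i=0}^{M-1}\mathbf 1\{\omega_0=\omega\text{ and }\omega_{-1},\dots,\omega_{-i}\ne\omega\}.$$
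Shifting the $i$th term by $i$ periods gives
$$\mathbf E\big[\mathbf 1_{R_0}\mathbf 1\{\omega_0=\omega\}\,T_0\big]=\sum_{i<M}\mathbf P(D=i,\ R_i)=\mathbf P(D<M,\ R_D).$$
The event on the right differs from $R_0$ only if the mode changes during periods $0,\dots,M-1$, or if $R_0$ holds and $D\ge M$. Its probability therefore differs from $w$ by at most $2M\lambda+gw/4\le gw/2$.

Let $a\in B$ and $a'\ne a$. By (4), the calibrated recommendations contribute at least
$$\frac{gw-gw/2}{2M|A|}=4\beta w$$
to $G(a,a')$. The draws from $\nu$ during repair contribute at least $-\beta w$. The receiver-optimal recommendations contribute at least $0$. Adding the normal periods, we obtain
$$G(a,a')\ge2\beta w.\tag{8}$$
An action outside $B$ is recommended only in states where it is optimal. Hence $G\ge0$ throughout. By (7) and (8), the claimed lower bound on $G$ holds with $c=2\beta/3$.

**Equilibria.** Suppose first that $r=0$. From any history, with probability at least $\beta^K$, the next $K$ recommendations are all drawn from $\nu$. They are obeyed, so the process is then in the normal mode and never leaves it. Hence $w=0$.

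Now consider an $\epsilon$-equilibrium. If $2\beta w>\epsilon$, then (8) shows that each $a\in B$ is recommended with positive probability, and that disobeying it loses more than $\epsilon$. This forces $r=0$ and hence $w=0$, a contradiction. Thus $2\beta w\le\epsilon$, and (7) gives $\|z'-z\|\le\epsilon/c$. Taking $\epsilon=0$ proves condition (3). ∎

### Proof of Corollary 1

If no two actions are equivalent, the beliefs with a unique optimal action are dense. By continuity, some essential action is optimal at every belief. The existence argument above shows that every mechanism has an equilibrium whose outcome lies in $Z$ and uses only essential actions. This gives the upper bound, and Theorem 2 attains it. ∎

### Proof of Theorem 3

**A strictly persuasive policy.** Number the states $1,\dots,n$. Let $b_i$ be the action that lexicographically maximizes $(u(i,a),u(1,a),\dots,u(n,a))$, and let $A_0=\{b_1,\dots,b_n\}$. Let $d$ be the smallest nonzero value of $|\partial u|$, and let $\gamma=d/(8|A|H)$. Define
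$$f(a|i)=\gamma^i\,\mathbf 1\{a\in A_0\}+(1-|A_0|\gamma^i)\,\mathbf 1\{a=b_i\}.$$
We claim that every belief $\mu$ with all entries at least $1/H$ satisfies
$$\sum_j\mu(j)f(a|j)\,\partial u(j,a,a')\ge\gamma^{n+1}\qquad\text{for all }a\in A_0,\ a'\ne a.\tag{9}$$

Let $a=b_i$. The second term of $f$ contributes nonnegatively in every state. If $\partial u(i,a,a')>0$, the sum is at least $d/(2H)-\gamma$. Otherwise, the first $j$ with $\partial u(j,a,a')\ne0$ has $\partial u(j,a,a')>0$, and the sum is at least $\gamma^j(d/H-\gamma)$. Both bounds imply (9).

Decrease $g$, if necessary, so that $g\le\gamma^{n+1}$.

**Construction.** Let $e$ be the policy that, in state $i$, recommends each $a\in B\setminus A_0$ with probability $\eta_a(i)/(|A|H\pi_f(i))$, and recommends $b_i$ otherwise. It is well defined because $H\pi_f(i)\ge1$. Set
$$\delta=\frac{g}{8|A|H^2},\qquad\beta=\frac{\delta^2}4,\qquad\kappa=(1-\delta)f+\delta e.$$

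In the normal mode, the sender uses $\sigma_z$ and switches to repair if her recommendation is disobeyed. In the repair mode, she uses $\kappa$ and returns to normal with probability $\beta$.

The beliefs $\eta_a$ and their margins can be found by linear programming, and $\pi_f$ by solving a linear system. All the numbers above have polynomial bit length, so the construction takes polynomial time.

**Equilibria.** Fix an equilibrium, and let $w$ be the probability of repair. By stationarity, the probability that a period is normal and its recommendation is disobeyed equals $\beta w$.

Let $f'$ be the policy obtained by applying the receivers' strategy to $\kappa$. Let $q_N(\omega)$ and $q_R(\omega)$ be the joint probabilities of state $\omega$ and each mode. In every period, mass $\beta w$ leaves each mode and mass $\beta w$ enters it. Hence
$$\|q_N-q_NP_{\sigma_z}\|\le2\beta w,\qquad\|q_R-q_RP_{f'}\|\le2\beta w.$$
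Applying Lemma 2(c) to both vectors and using $z\in Z$, we get
$$G(a,a')\ge w\Big[\sum_\omega\pi_{f'}(\omega)\kappa(a|\omega)\,\partial u(\omega,a,a')-2H\delta^2\Big].$$

Suppose $w>0$. For $a\in A_0$ and $a'\ne a$, inequality (9) shows that the bracket is at least $g-3\delta>0$. So every recommendation in $A_0$ is obeyed.

It follows that $\|f'(\cdot|\omega)-f(\cdot|\omega)\|\le2\delta$ for every $\omega$. Lemma 2(c) then gives $\|\pi_{f'}-\pi_f\|\le4H\delta$. For $a\in B\setminus A_0$, by (4), the bracket is now at least
$$\delta\Big(\frac g{|A|H}-4H\delta\Big)-2H\delta^2=2H\delta^2>0.$$
Thus every recommendation in $B$ is obeyed, so $\beta w=0$. This is a contradiction.

Hence $w=0$. The sender always uses $\sigma_z$ and is obeyed, so the outcome is $z$. ∎

### Proof of Theorem 4

Choose $\sigma\in\Sigma$ and an obedient steady state $\Pi$ that satisfies (1) and has payoff at least $\mathsf{OPT}(\Phi_\ell)-\epsilon/2$. Fix $\delta\in(0,1)$ and an integer $N$. The new mechanism remembers $x_{t-1}$ and runs *episodes*, whose periods have ages $0,\dots,N-1$. In each period it proceeds as follows.

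- With probability $\delta$, independently of everything else, it *pauses* and ends any current episode. It then sends each signal $(a,j)\in A\times\{0,\dots,N-1\}$ with probability $p_0\eta_a(\omega_t)/(N|A|\,p(\omega_t|x_{t-1}))$.
- Otherwise, if an episode is unfinished, it continues that episode.
- Otherwise, it starts an episode with probability $p_0\Pi(\omega_t)/p(\omega_t|x_{t-1})$. On starting, it draws a fictitious past slice from the law of $\Pi$ given the current state.

Within an episode, it applies $\sigma$ to the fictitious past followed by the actual pairs of the episode. It sends the recommendation $a$ at age $j$ as the signal $(a,j)$. In any period in which no signal $(a,j)$ is sent, it reveals the state.

Given any past, an episode that starts does so in a state distributed according to $\Pi$.

**Obedience.** We show by induction on $j$ that, in any equilibrium, all signals $(a,j)$ are obeyed almost surely. Assume this for smaller ages. Condition on everything before time $t-j$ and on period $t$ having age $j$. The pairs of the episode, the current state and the current recommendation then have the same joint law as under $\Pi$.

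The receiver's observed history is a function of the past before time $t-j$ and of the episode's pairs before time $t-\ell$. By (1), episodes therefore contribute nonnegatively to
$$\mathbf E\big[\mathbf 1\{s_t=(a,j)\}\,\partial u(\omega_t,a,a')\mid x_{<t-\ell}\big].$$
By (4), pauses contribute at least $\delta p_0g/(N|A|)>0$ for each $a'\ne a$, given any past. So $a$ is uniquely optimal, which completes the induction.

The same calculation shows that obeying every $(a,j)$, and responding optimally to revealed states, is an equilibrium in any of its steady states.

**Payoff.** Each period within an episode has the same expected payoff as under $\Pi$. The age, with one extra value for periods outside episodes, is an ergodic finite Markov chain whose transitions do not depend on behavior. Since time is indexed by $\mathbb Z$, this chain has its invariant law at every date.

Let $o$ be the probability of being outside an episode. Age $N-1$ has probability at most $1/N$, so flow balance gives $(1-\delta)p_0\,o\le\delta+1/N$. For small $\delta$ and large $N$, we have $o\le\epsilon/2$, which proves the theorem. ∎
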